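\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Lo}{\mathcal{L}}

\title{Gradient tracking on adaptively pruned networks:\\ linear dependence on the spectral gap without joint connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{AC-GT} algorithm of Shah, Berahas and Bollapragada runs gradient tracking on subgraphs selected from the current iterates. Its known guarantee assumes that these subgraphs mix all vectors over a bounded window, a property that the algorithm does not ensure. Even under that assumption, the resulting complexity is at least quadratic in the inverse spectral gap $1/\sigma$ of a bounded-degree reference graph. We remove the assumption and make the dependence linear. On such graphs the unmodified algorithm with cycle length $\tau$ needs $O(\frac{\tau^2L}{\sigma\mu}\log\frac1\epsilon)$ iterations, for every softmax parameter. When each node keeps at most one greedily chosen partner, $\sigma$ can be replaced on any graph, at the cost of a logarithm, by the largest gap of any symmetric weighting. Both results follow from one theorem, whose dependence on the consensus rate and the condition number is optimal under its hypotheses. The proof controls half a time derivative of the iterates.
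\end{abstract}

\section{Introduction}

Consider $n\ge2$ nodes of a network that cooperate to solve
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where only node $i$ has access to $f_i$. To save communication, Shah, Berahas and Bollapragada \cite{SBB} periodically discard edges whose endpoints nearly agree, and run gradient tracking on the remaining edges. They call this algorithm \texttt{AC-GT}.

Their main theorem concerns $L$-smooth, $\mu$-strongly convex $f_i$. It assumes that every product of $\hat\tau$ consecutive mixing matrices is close to exact averaging in operator norm. It then gives linear convergence for step sizes of order $1/(L\hat\tau^2)$, and hence a complexity of $O(\hat\tau^2\frac L\mu\log\frac1\epsilon)$.

This result has two limitations. First, its hypothesis can fail: pruning examines only the current iterate, so a cut of the network may remain unused forever. Second, even when the hypothesis holds, the bound is the square of the time needed for consensus. We overcome both by using two properties of pruning. The retained edges capture a fixed share of the current disagreement, and they always belong to one fixed graph.

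\subsection{Contributions}
\begin{itemize}
\item We prove a convergence theorem for gradient tracking with random, state-dependent mixing matrices, which may differ between the two variables (Theorem~\ref{main}). The step size is proportional to the consensus rate. Contraction is required only for the vector being averaged, and the $f_i$ need not be convex. The complexity bound of \cite{SBB} is a special case.

\item We verify the hypotheses for the pruning protocol of \cite{SBB} on every connected graph, with no assumption on the pruned graphs (Corollary~\ref{cor}). For bounded degrees the complexity is $O(\frac{\tau^2L}{\sigma\mu}\log\frac1\epsilon)$. On a ring with fixed $\tau$, the network factor drops from at least $n^4$ to $n^2$.

\item We show that pruning to a greedy matching gives the complexity $\tilde O(\frac{L}{\sigma_*\mu}\log\frac1\epsilon)$, where $\sigma_*$ is the gap of the fastest mixing chain on the graph. The optimal weights are never computed. This yields a proven saving in communication volume, with the cost of selecting edges included (Section~\ref{sec:vol}).

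\item We give a matching lower bound for the class of rules covered by Theorem~\ref{main} (Proposition~\ref{lower}).
\end{itemize}

\subsection{Literature Review}

Gradient tracking was developed in \cite{Xu,NEXT,DIG}, among other works. For one fixed, lazy symmetric matrix, Koloskova, Lin and Stich \cite{KLS} obtained nearly linear dependence on the inverse gap. Fixed matrices are studied further in \cite{TCX,ACS}. For time-varying matrices, the standard hypothesis is that products over windows of length $\ell$ contract disagreement by a factor $1-g$ in operator norm \cite{DIG}. The network factor in \cite{SBB}, and in the recent analysis of Alghunaim \cite{Alg}, is of order $(\ell/g)^2$. Section~\ref{sec:window} shows that this is $\Omega(\sigma^{-2})$ for bounded-degree pruning, whatever window is chosen. Momentum and inner consensus loops give better bounds for other algorithms \cite{LL}, again under contraction in operator norm.

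State-dependent averaging appears in greedy gossip \cite{GGE}. Verma, Vasconcelos, Mitra and Touri \cite{VVMT} observed that expected contraction of the current iterate can replace joint connectivity, and we adopt that idea. Their results concern subgradient methods and give sublinear rates. Costantini et al.\ \cite{CLMS} prove linear rates for greedy neighbor selection in a dual coordinate method.

Our main tool comes from parabolic equations: testing an equation against the Hilbert transform of its solution controls half a time derivative, an idea of Kaplan \cite{Kap}. We use a discrete, truncated version to bound the feedback between the two variables of gradient tracking. Exponentially weighted small-gain arguments were used for gradient tracking in \cite{DIG}. The fastest mixing chain was studied in \cite{BDX}, and its relation to matchings in \cite{OZ}.

\subsection{Organization}
Section~\ref{sec:ac} describes and analyzes the pruning rules. Section~\ref{sec:gt} proves the main theorem and the lower bound. Section~\ref{sec:ex} compares the results with existing guarantees, and Section~\ref{sec:conc} concludes.

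\subsection{Notation}
The Euclidean norm is $|\cdot|$. A vector $z\in\R^{nd}$ stacks $n$ node values, and $\bar z\in\R^d$ is their average. An $n\times n$ matrix $Q$ acts on $\R^{nd}$ as $Q\otimes I_d$. We put $\Pi=I-\frac1n\mathbf1\mathbf1^T$. Doubly stochastic matrices commute with $\Pi$ and have operator norm at most one. For symmetric stochastic $Q=[q_{ij}]$, let
\[
\D_Q(z)=\langle z,(I-Q)z\rangle=\sum_{i<j}q_{ij}|z_i-z_j|^2\le2|\Pi z|^2,
\]
and let $\lambda_2(Q)$ be its second largest eigenvalue.

\section{Adaptive Consensus}\label{sec:ac}

\subsection{Network Model}

The reference graph $\G=(\{1,\dots,n\},\Ed)$ is fixed, undirected and connected. Its degrees are $n_i$, with extremes $n_{\min}$ and $n_{\max}$. The Metropolis matrix of a graph gives each edge the weight $1/(1+\text{larger degree of its endpoints})$, and its diagonal makes the rows sum to one. Let $W$ be the Metropolis matrix of $\G$, and define
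\[
\sigma=1-\lambda_2(W),\qquad \sigma_*=\max_P\,(1-\lambda_2(P))\ge\sigma.
\]
The maximum is over symmetric stochastic $P$ whose off-diagonal support lies in $\Ed$.

Time is divided into cycles of length $\tau$. At the start of a cycle, a \emph{pruning rule} receives a vector $z\in\R^{nd}$ and returns doubly stochastic matrices $Q_0,\dots,Q_{\tau-1}$ for that cycle. It may be random and may depend on the past.

\begin{defn}[Admissibility]\label{adm}
Let $N$ be a seminorm on $\R^{nd}$, and let $\gamma\in(0,1]$ and $K\ge1$. A rule is \emph{$(N,\gamma,K)$-admissible} if the following hold.
\begin{enumerate}
\item[(a)] $\gamma|\Pi z|^2\le N(z)^2\le|\Pi z|^2$ for all $z$.
\item[(b)] Every matrix $Q$ that it can return satisfies $|\langle(I-Q)u,v\rangle|\le KN(u)N(v)$ for all $u,v$.
\item[(c)] Conditionally on any past and any input $z$, the vectors $z^0=z$, $z^{j+1}=Q_jz^j$ satisfy
\[
\E\big[|z^0|^2-|z^\tau|^2\big]\ge\frac1\tau\,\E\sum_{j=0}^{\tau-1}N(z^j)^2 .
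\]
\end{enumerate}
Put $h=1$ if $N^2$ is a quadratic form, and $h=1+\ln\lceil1/\gamma\rceil$ otherwise. The \emph{network factor} is
\[
\Theta=\frac{hK\tau^2}{\gamma}.
\]
\end{defn}

Condition (c) concerns only the vector given to the rule. Condition (b) is only an upper bound, and holds for $Q=I$. For the rules below, $K$ does not depend on the spectral gap.

\subsection{Pruning Protocols}

\paragraph{Softmax pruning \cite{SBB}.}
Fix $\beta\in[0,\infty]$ and thresholds $\bar\kappa_i\in[0,1)$ and $\underline\kappa_i\in(0,1]$. The dissimilarity $\Delta_e$ of an edge $e=\{i,j\}$ is a fixed norm of $z_i-z_j$, with
\[
|z_i-z_j|^2\le\Delta_e^2\le\chi|z_i-z_j|^2 .
\]
Our default is the Euclidean norm, for which $\chi=1$. For the $\ell_1$ norm, $\chi=d$.

Independently of the other nodes, node $i$ \emph{nominates} $\lfloor\bar\kappa_in_i\rfloor$ of its edges. It samples them without replacement, with probabilities proportional to $e^{-\beta\Delta_e}$. For $\beta=\infty$ it nominates the least dissimilar edges, breaking ties in a fixed order. It drops all its nominated edges. It then drops edges nominated by their other endpoint, in any order, as long as it has more than $\lceil\underline\kappa_in_i\rceil$ edges left. An edge is \emph{retained} if at least one endpoint keeps it.

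The Metropolis matrix $Q$ of the retained graph is used throughout the cycle. We also allow the lazy version, which uses $(I+Q)/2$. Define
\[
r=\min_i\frac{\min\{n_i-\lfloor\bar\kappa_in_i\rfloor,\lceil\underline\kappa_in_i\rceil\}}{n_i},\qquad
\nu=\chi\frac{1+n_{\max}}{1+n_{\min}},\qquad
\delta=\begin{cases}1&\text{lazy version},\\ \frac2{1+n_{\max}}&\text{otherwise.}\end{cases}
\]
Node $i$ keeps at least $rn_i$ edges that it did not nominate. We have both $r\ge1/n_{\max}$ and $r\ge\min_i\min\{1-\bar\kappa_i,\underline\kappa_i\}$. By Gershgorin's theorem, the returned matrix has spectrum in $[\delta-1,1]$.

\paragraph{Matching pruning.}
Here $\tau=1$. Give $e=\{i,j\}$ the weight $\omega_e=|z_i-z_j|^2$, and let $\Phi(z)$ be the maximum weight of a matching in $\G$. The rule selects a matching $\mathcal M$ and returns its Metropolis matrix $Q_{\mathcal M}$, which averages each matched pair. For $a\in(0,1]$, the rule is \emph{$a$-accurate} if
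\[
\E\sum_{e\in\mathcal M}\omega_e\ge a\,\Phi(z)
\]
for every input and every past. The greedy matching, which repeatedly adds the heaviest edge disjoint from those already chosen, is $\frac12$-accurate. It can be computed locally with $O(|\Ed|)$ short messages \cite{Hoe}.

\subsection{Convergence Analysis}

Admissibility already gives a rate for consensus. Since $|\Pi z^j|$ is nonincreasing and averages are preserved, (a) and (c) imply $|\Pi z^0|^2-\E|\Pi z^\tau|^2\ge\gamma\E|\Pi z^\tau|^2$. Thus
\begin{equation}\label{contract}
\E|\Pi z^\tau|^2\le(1+\gamma)^{-1}|\Pi z^0|^2 .
\end{equation}
To verify admissibility, we first show that softmax pruning retains a fixed share of the disagreement.

\begin{lem}\label{retain}
For every input and every $\beta\in[0,\infty]$,
\[
\E\sum_{e\ \mathrm{retained}}\Delta_e^2\ge\frac{r^2}8\sum_{e\in\Ed}\Delta_e^2 .
\]
\end{lem}

\begin{proof}
Let $\pi_i(e)$ be the probability that $i$ does not nominate its edge $e$. We claim that $\Delta_e<\Delta_{e'}$ implies $\pi_i(e)\le\pi_i(e')$. This is clear for $\beta=\infty$.

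For finite $\beta$, realize the nominations as the first to ring among independent exponential clocks with rates $\rho_e=e^{-\beta\Delta_e}$. If $e$ is nominated and $e'$ is not, their times satisfy $t<t'$. Exchanging these times maps this event onto the event that $e'$ is nominated and $e$ is not. It multiplies the density by $e^{-(\rho_e-\rho_{e'})(t'-t)}\le1$. The claim follows.

Let $A$ be the left side of the asserted inequality, and put $S_i=\{e\ni i:\pi_i(e)<r/2\}$. In expectation, at most $rn_i/2$ edges of $S_i$ escape nomination by $i$. Hence, in expectation, at least $rn_i/2$ retained edges at $i$ lie outside $S_i$. By the claim, each is at least as dissimilar as every edge of $S_i$. Since $|S_i|\le n_i$,
\[
\sum_{e\in S_i}\Delta_e^2\le\frac2r\,\E\sum_{e\ni i,\ e\ \mathrm{retained}}\Delta_e^2 .
\]
So the edges of $\bigcup_iS_i$ contribute at most $4A/r$ to $\sum_e\Delta_e^2$.

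Any other edge is nominated by neither endpoint with probability at least $r^2/4$, and is then retained. These edges contribute at most $4A/r^2$. The total is at most $8A/r^2$.
\end{proof}

\begin{thm}\label{rules}
On every connected reference graph:
\begin{enumerate}
\item[(i)] Softmax pruning is admissible with
\[
N^2=\frac{\delta r^2}{40\nu}\D_W,\qquad\gamma=\frac{\delta r^2\sigma}{40\nu},\qquad K=\frac{40\nu}{\delta r^3}.
\]
\item[(ii)] Every $a$-accurate matching rule is admissible with $N^2=a\Phi/2$, $\gamma=a\sigma_*/4$ and $K=1/a$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Condition (a) follows from $\sigma|\Pi z|^2\le\D_W(z)\le2|\Pi z|^2$. The retained degree of $i$ is at least $rn_i$, so
\begin{equation}\label{dom}
\D_Q\le\D_W/r .
\end{equation}
The Cauchy--Schwarz inequality for $\D_Q$ now gives (b).

A retained edge has weight at least $1/(2+2n_{\max})$ in $Q$, while every edge has weight at most $1/(1+n_{\min})$ in $W$. Lemma~\ref{retain} therefore gives
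\[
\E\D_Q(z)\ge\frac{r^2}{16\nu}\D_W(z).
\]
For $q\in[\delta-1,1]$ and $0\le j\le\tau$,
\[
1-q^{2\tau}\ge\delta(1-q),\qquad
(1-q^j)^2=\frac{1-q^j}{1+q^j}(1-q^{2j})\le\frac2\delta(1-q^{2\tau}).
\]
Put $A=|z|^2-|Q^\tau z|^2$. The spectral theorem gives $\D_Q(z)\le A/\delta$ and $|Q^jz-z|^2\le2A/\delta$. Consequently
\[
\E\D_W(Q^jz)\le2\D_W(z)+4\E|Q^jz-z|^2\le\Big(\frac{32\nu}{\delta r^2}+\frac8\delta\Big)\E A\le\frac{40\nu}{\delta r^2}\E A,
\]
which proves (c).

(ii) The matrix $I-Q_{\mathcal M}$ is an orthogonal projection, and
\[
|z|^2-|Q_{\mathcal M}z|^2=|(I-Q_{\mathcal M})z|^2=\frac12\sum_{e\in\mathcal M}\omega_e .
\]
Thus $N(z)=\sqrt a\max_{\mathcal M}|(I-Q_{\mathcal M})z|$ is a seminorm. Conditions (b), (c) and the upper bound in (a) follow.

For the lower bound, take a greedy matching for $z$. Let $c_i$ be the weight of its edge at $i$, or zero if $i$ is unmatched. Greediness gives $\omega_{\{i,j\}}\le c_i+c_j$ for every edge. If $P$ attains $\sigma_*$, then
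\[
\sigma_*|\Pi z|^2\le\D_P(z)\le\sum_{\{i,j\}\in\Ed}P_{ij}(c_i+c_j)\le\sum_ic_i\le2\Phi(z)=\frac4aN(z)^2 .\qedhere
\]
\end{proof}

\section{Adaptive Consensus based Decentralized Optimization}\label{sec:gt}

We use the following weakening of smoothness and strong convexity of each $f_i$.

\begin{assumption}\label{obj}
Each $\nabla f_i$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and $|\nabla f|^2\ge2\mu(f-f^*)$ for some $\mu\in[0,L]$.
\end{assumption}

Let $x_k,y_k\in\R^{nd}$, and let $g_k$ stack the gradients $\nabla f_i(x_{i,k})$. Starting from a deterministic $x_0$ and $y_0=g_0$, \texttt{AC-GT} iterates
\begin{equation}\label{alg}
x_{k+1}=Q_k(x_k-\alpha y_k),\qquad y_{k+1}=\hat Q_ky_k+g_{k+1}-g_k .
\end{equation}
For $m\tau\le k<(m+1)\tau$, the matrices $Q_k$ come from a rule applied to $x_{m\tau}$, and the matrices $\hat Q_k$ from a rule applied to $y_{m\tau}$.

\begin{assumption}\label{net}
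Both rules are $(N,\gamma,K)$-admissible.
\end{assumption}

\subsection{Convergence Analysis}

The variable $y$ drives $x$, and the increments of $x$ drive $y$. Estimating each effect in mean square costs a factor $1/\gamma$, which leads to the usual quadratic bound. We instead measure increments in a norm for which each effect costs only $1/\sqrt\gamma$. This norm is built from differences $x_{k+l}-x_k$, so Lipschitz gradients preserve bounds in it.

For random sequences $u=(u_k)_{k\in\mathbb Z}$ in $\R^{nd}$, write
\[
(u,v)=\E\sum_k\langle u_k,v_k\rangle,\qquad\|u\|^2=(u,u),\qquad\|u\|_N^2=\E\sum_kN(u_k)^2 .
\]
Let $(Su)_k=u_{k+1}$, $\partial=S-I$ and $R_l=I+S+\dots+S^{l-1}$, so that $R_l\partial=S^l-I$. With $T=\lceil1/\gamma\rceil\le2/\gamma$, define
\[
\Psi=\sum_{l=1}^Tl^{-2}R_l^*R_l,\qquad \|p\|_*^2=(p,\Psi p)=\sum_{l=1}^T\frac{\|R_lp\|^2}{l^2}.
\]
Then $\|p\|\le\|p\|_*\le\sqrt T\|p\|$. The quantity $\|\partial u\|_*$ is a discrete $H^{1/2}$ seminorm, and $\Psi\partial$ plays the role of the Hilbert transform.

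\begin{lem}\label{fourier}
If $\|p\|$ and $\|u\|$ are finite, then
\begin{align}
|(p,Su)|&\le\frac\pi2\|p\|_*\big(\|\partial u\|_*+T^{-1/2}\|u\|\big),\label{dual}\\
\|\Psi\partial u\|_N&\le\pi h\|u\|_N .\label{hilbert}
\end{align}
\end{lem}

\begin{proof}
At frequency $\pm2\xi$, where $0<\xi\le\pi/2$, the symbol of $\partial$ has modulus $2\sin\xi$. The symbol of $\Psi$ is
\[
\psi=\sum_{l=1}^T\frac{\sin^2(l\xi)}{l^2\sin^2\xi}.
\]
We use $\sin\xi\le\xi$, and $\sin(l\xi)\ge2l\xi/\pi$ when $l\xi\le\pi/2$.

If $T\xi\le\pi/2$, these give $\psi/T\ge4/\pi^2$. Otherwise, at least $\pi/(4\xi)$ indices $l\le T$ satisfy $l\xi\le\pi/2$. Then $\psi\sin^2\xi\ge\xi/\pi$, and so $4\psi^2\sin^2\xi\ge4/\pi^2$. In both cases
\[
\psi\,(4\psi\sin^2\xi+1/T)\ge4/\pi^2 .
\]
Parseval's identity and the Cauchy--Schwarz inequality yield \eqref{dual}.

Each $R_l^*R_l\partial=R_l^*(S^l-I)$ is a signed sum of $2l$ shifts. For any seminorm, therefore,
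\[
\|\Psi\partial u\|_N\le2(1+\ln T)\|u\|_N.
\]
If $N^2$ is quadratic, write $N(z)=|Bz|$ for a fixed matrix $B$. Since $B$ commutes with shifts, it suffices to bound the symbol of $\Psi\partial$. The identity $\sum_{l\ge1}l^{-2}\sin^2(l\xi)=\xi(\pi-\xi)/2$ gives
\[
2\psi\sin\xi\le\frac{\xi(\pi-\xi)}{\sin\xi}\le\pi,
\]
where we used $\sin\xi\ge\xi-\xi^3/6\ge\xi(1-\xi/\pi)$.
\end{proof}

The next lemma treats adaptive consensus with an arbitrary input. We will apply it to both variables. Fix $t\in\mathbb N$ and $0\le\eta\le\gamma/(48\tau)$, and define
\begin{equation}\label{weights}
w_k=(1+\eta)^{\min\{\max\{k,0\},t\}},\qquad M=\sqrt\Theta=\tau\sqrt{hK/\gamma}.
\end{equation}
We will use the elementary bounds $(1+\eta)^{2\tau}\le2$, $\eta T\le1/24$, $2\sqrt T\le3M$, and $(1+\eta)^l\le1+2\eta l\le2$ for $l\le T$.

\begin{lem}\label{core}
Let $v_{k+1}=Q_kv_k+a_k$ for $k\ge0$, where the matrices of cycle $m$ come from an $(N,\gamma,K)$-admissible rule applied to $v_{m\tau}$. Put
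\[
U_k=w_k\Pi v_k,\quad p_k=w_{k+1}\Pi a_k\quad(k\ge0),\qquad p_{-1}=U_0,
\]
and let all other terms be zero. If $\|U\|$ and $\|p\|$ are finite, then
\begin{gather}
\|U\|_N\le33M\|p\|,\qquad\|U\|\le33\Theta\|p\|,\qquad\|\partial U\|_*\le68M\|p\|,\label{gain1}\\
\|U\|\le152M\|p\|_* .\label{gain2}
\end{gather}
\end{lem}

\begin{proof}
Set $Q_k=I$ for $k<0$, and $\theta_k=w_{k+1}/w_k\in[1,1+\eta]$. Then
\begin{equation}\label{rec}
U_{k+1}=\theta_kQ_kU_k+p_k\quad(k\in\mathbb Z),\qquad\|U\|\le\gamma^{-1/2}\|U\|_N .
\end{equation}

\emph{Energy estimate.} Let $\Lo_k(z)=|z|^2-|Q_kz|^2$, a nonnegative quadratic form. Consider one cycle, with all sums restricted to that cycle. Write $u_k:=\Pi v_k=z_k+e_k$, where $z_{m\tau}=u_{m\tau}$ and $z_{k+1}=Q_kz_k$. Put $A=\sum_k|\Pi a_k|$.

The sequence $e$ is the sum of the responses to the individual inputs $\Pi a_j$. Each response has norm at most $|\Pi a_j|$ at every time. By telescoping, the sum of $\Lo_k$ along that response is at most $|\Pi a_j|^2$. The triangle and Minkowski inequalities therefore give, on every sample path,
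\[
|e_k|\le A,\qquad\sum_k\Lo_k(e_k)\le A^2 .
\]
Both $N$ and $\Lo_k$ are unchanged by adding a consensus vector to their argument. Thus (c) gives $\E\sum_kN(z_k)^2\le\tau\E\sum_k\Lo_k(z_k)$, and
\[
\E\sum_kN(u_k)^2\le2\tau\E\sum_k\Lo_k(z_k)+2\tau\E A^2\le4\tau\E\sum_k\Lo_k(u_k)+6\tau\E A^2 .
\]
We have $A^2\le\tau\sum_k|\Pi a_k|^2$, and the squared weights vary by a factor of at most two within a cycle. Inserting the weights and summing over cycles gives
\begin{equation}\label{e1}
\|U\|_N^2\le8\tau\,\E\sum_{k\in\mathbb Z}\Lo_k(U_k)+12\tau^2\|p\|^2 .
\end{equation}

By \eqref{rec}, $\theta_k^2|Q_kU_k|^2\ge|U_{k+1}|^2-2\langle p_k,U_{k+1}\rangle$. Since $\theta_k^2-1\le3\eta$,
\[
\Lo_k(U_k)\le|U_k|^2-|U_{k+1}|^2+2\langle p_k,U_{k+1}\rangle+3\eta|U_k|^2 .
\]
Sum this over $\mathbb Z$ and substitute in \eqref{e1}. The term $24\tau\eta\|U\|^2$ is at most $\frac12\|U\|_N^2$, so
\begin{equation}\label{energy}
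\|U\|_N^2\le32\tau(p,SU)+24\tau^2\|p\|^2 .
\end{equation}

\emph{Regularity in time.} Rewrite \eqref{rec} as
\[
(\partial U)_k=-(I-Q_k)U_k+(\theta_k-1)Q_kU_k+p_k,
\]
and pair it with $\Psi\partial U$. For the first term use (b) and \eqref{hilbert}. Although $\Psi\partial U$ depends on the future, this is legitimate because (b) holds on every sample path. For the other terms use Cauchy--Schwarz for $\|\cdot\|_*$. We obtain
\[
\|\partial U\|_*^2\le\pi hK\|U\|_N^2+\big(\eta\sqrt T\|U\|+\|p\|_*\big)\|\partial U\|_* .
\]
Since $\eta\sqrt T\|U\|\le0.03\|U\|_N$ and $\sqrt\pi+0.03<2$, it follows that
\begin{equation}\label{reg}
\|\partial U\|_*\le2\sqrt{hK}\|U\|_N+\|p\|_* .
\end{equation}

\emph{The two gains.} Using $(p,SU)\le\gamma^{-1/2}\|p\|\|U\|_N$ in \eqref{energy} gives
\[
\|U\|_N\le33\tau\gamma^{-1/2}\|p\|.
\]
Together with \eqref{rec}, \eqref{reg} and $\|p\|_*\le2M\|p\|$, this proves \eqref{gain1}.

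Alternatively, \eqref{dual} and \eqref{reg} give
\[
(p,SU)\le\frac\pi2\|p\|_*\big(3\sqrt{hK}\|U\|_N+\|p\|_*\big).
\]
Then \eqref{energy} yields
\[
\|U\|_N^2\le151\tau\sqrt{hK}\|p\|_*\|U\|_N+75\tau^2\|p\|_*^2 .
\]
Hence $\|U\|_N\le152\tau\sqrt{hK}\|p\|_*$, and \eqref{rec} proves \eqref{gain2}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let Assumptions~\ref{obj} and~\ref{net} hold, and let
\[
0<\alpha\le\frac{10^{-5}}{L\Theta}=\frac{10^{-5}\gamma}{hK\tau^2L}.
\]
Define
\[
V_0=f(\bar x_0)-f^*+\frac{\Theta}{nL}\big(L|\Pi x_0|+|\Pi y_0|\big)^2.
\]
For every $t\ge1$, the iterates \eqref{alg} satisfy
\begin{equation}\label{rate}
\E\Big[f(\bar x_t)-f^*+\frac{\alpha L^2}{n}|\Pi x_t|^2\Big]\le(1-\alpha\mu)^tV_0 .
\end{equation}
Moreover, $\sum_{k\ge0}\E|\nabla f(\bar x_k)|^2\le2V_0/\alpha$, even if $\mu=0$.
\end{thm}

\begin{proof}
Fix $t$, and take $1+\eta=(1-\alpha\mu)^{-1/2}$ in \eqref{weights}. Then $\eta\le\alpha\mu\le\gamma/(48\tau)$. For the analysis, continue the algorithm with step size zero for $k\ge t$, using the same rules. This does not change the iterates up to time $t$.

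Let $X_k=w_k\Pi x_k$ and $Y_k=w_k\Pi y_k$ for $k\ge0$. Let $Z_k=w_k\mathbf1\otimes\bar y_k$ for $0\le k<t$. All other terms of these sequences are zero.

These sequences have finite norms. Indeed, the iterates are bounded on every finite horizon. After time $t$, the variable $x$ performs pure consensus, so $\E|\Pi x_k|^2$ decays geometrically by \eqref{contract}. The input to $y$ then satisfies $|g_{k+1}-g_k|\le2L|\Pi x_k|$. Applying \eqref{contract} and Minkowski's inequality cycle by cycle shows that $\E|\Pi y_k|^2$ also decays geometrically.

\emph{Step 1: the effect of $y$ on $x$.} Put $B=2\alpha\|Y\|+|\Pi x_0|$. In Lemma~\ref{core}, the input for $x$ has $\|p\|\le B$. Thus
\begin{equation}\label{X}
\|X\|_N\le33MB,\qquad\|X\|\le33\Theta B,\qquad\|\partial X\|_*\le68MB .
\end{equation}
Extend $x_k=x_0$ and $g_k=g_0$ to $k<0$, and set
\[
s_l^2=\E\sum_{k\in\mathbb Z}w_{k+l}^2|x_{k+l}-x_k|^2,\qquad\Gamma^2=\sum_{l=1}^T\frac{s_l^2}{l^2}.
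\]
For $l\le T$, we have
\[
w_{k+l}\Pi(x_{k+l}-x_k)=X_{k+l}-X_k-
\begin{cases}
(w_{k+l}/w_k-1)X_k,&k\ge0,\\
w_{k+l}\Pi x_0,&-l\le k<0,\\
0,&k<-l.
\end{cases}
\]
Also, $\bar x_{k+1}-\bar x_k$ equals $-\alpha\bar y_k$ for $0\le k<t$, and vanishes otherwise. So the consensus component of $w_{k+l}(x_{k+l}-x_k)$ has norm at most $2\alpha\sum_{j=0}^{l-1}|Z_{k+j}|$. Therefore
\[
s_l\le\|R_l\partial X\|+2\eta l\|X\|+2\sqrt l\,|\Pi x_0|+2\alpha l\|Z\| .
\]
Minkowski's inequality and \eqref{X} give
\begin{equation}\label{Gamma}
\Gamma\le\|\partial X\|_*+0.06\|X\|_N+3M\big(|\Pi x_0|+\alpha\|Z\|\big)\le73MB+3M\alpha\|Z\| .
\end{equation}

\emph{Step 2: the effect of $x$ on $y$.} Put $b_k=w_{k+1}(g_{k+1}-g_k)$. Summation by parts gives
\[
(R_lb)_k=w_{k+l}(g_{k+l}-g_k)-\sum_{j=1}^{l-1}(w_{k+j+1}-w_{k+j})(g_{k+j}-g_k).
\]
Since the gradients are $L$-Lipschitz,
\[
\|R_lb\|\le Ls_l+L\eta\sum_{j<l}s_j\le Ls_l+L\eta l\sqrt T\,\Gamma .
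\]
Hence $\|b\|_*\le(1+\eta T)L\Gamma\le2L\Gamma$.

The input for $y$ in Lemma~\ref{core} is $\Pi b$ plus the single term $\Pi y_0$ at time $-1$. By \eqref{gain2} and \eqref{Gamma},
\begin{equation}\label{Y}
\|Y\|\le152M\big(2L\Gamma+2M|\Pi y_0|\big)\le152\Theta\big(146LB+6\alpha L\|Z\|+2|\Pi y_0|\big).
\end{equation}

\emph{Step 3: combining the two effects.} Insert \eqref{Y} in the definition of $B$. Since $304\cdot146\,\alpha L\Theta\le1/2$,
\[
B\le2|\Pi x_0|+3648\alpha^2L\Theta\|Z\|+1216\alpha\Theta|\Pi y_0| .
\]
Put $J=66\Theta(L|\Pi x_0|+|\Pi y_0|)$. By \eqref{X} and $\alpha L\Theta\le10^{-5}$, we have $L\|X\|\le\frac14\|Z\|+J$. Consequently
\begin{equation}\label{closed}
\|Z\|^2\ge8L^2\|X\|^2-16J^2 .
\end{equation}

\emph{Step 4: descent.} Double stochasticity gives $\bar y_k=\bar g_k$. Hence $|\bar y_k-\nabla f(\bar x_k)|^2\le L^2|\Pi x_k|^2/n$. Write $F_k=f(\bar x_k)-f^*$. For $k<t$, smoothness and $\alpha L\le1/2$ give
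\begin{equation}\label{descent}
F_{k+1}\le F_k-\frac\alpha2|\nabla f(\bar x_k)|^2-\frac\alpha4|\bar y_k|^2+\frac{\alpha L^2}{2n}|\Pi x_k|^2 .
\end{equation}
The first two terms on the right sum to at most $(1-\alpha\mu)F_k$. Multiply by $w_{k+1}^2$, sum over $0\le k<t$, and use \eqref{closed}:
\[
w_t^2\E F_t\le F_0+\frac{\alpha(1+\eta)^2}{4n}\big(2L^2\|X\|^2-\|Z\|^2\big)\le F_0+\frac{8\alpha J^2}n-\frac{\alpha L^2}n\|X\|^2 .
\]
Now $F_0+8\alpha J^2/n\le V_0$, $\|X\|^2\ge w_t^2\E|\Pi x_t|^2$ and $w_t^{-2}=(1-\alpha\mu)^t$. This proves \eqref{rate}.

For the last assertion, repeat the argument with $\eta=0$, keep the gradient term in \eqref{descent}, and let $t\to\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{main} includes the usual window hypothesis. Suppose that the matrices are fixed in advance, and that each cycle product $P$ satisfies $|\Pi Pz|^2\le(1-\gamma)|\Pi z|^2$ for all $z$. Then Definition~\ref{adm} holds with $N(z)^2=\gamma|\Pi z|^2$ and $K=2/\gamma$, so $\Theta=2\tau^2/\gamma^2$. The hypothesis of the main theorem of \cite{SBB} allows $\tau=\hat\tau$ and $\gamma=15/16$. This recovers its complexity bound, up to the constants and the prefactor.
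\end{remark}

Combining Theorems~\ref{rules} and~\ref{main} gives guarantees with no assumption on the pruned graphs.

\begin{cor}\label{cor}
Let $\G$ be connected, and let Assumption~\ref{obj} hold with $\mu>0$. With $\alpha=10^{-5}/(L\Theta)$, \texttt{AC-GT} makes the left side of \eqref{rate} at most $\epsilon$ in
\[
O\Big(\Theta\frac L\mu\log\frac{V_0}\epsilon\Big)
\]
iterations, where the network factor is as follows.
\begin{enumerate}
\item[(i)] For softmax pruning with any $\beta\in[0,\infty]$ and any $\tau$,
\[
\Theta=\frac{1600\,\nu^2\tau^2}{\delta^2r^5\sigma}.
\]
With Euclidean dissimilarity, this is $O(\tau^2/\sigma)$ on graphs of bounded degree. It is also $O(\tau^2/\sigma)$ for the lazy version with fixed thresholds on graphs with bounded $n_{\max}/n_{\min}$.
\item[(ii)] For $a$-accurate matching pruning,
\[
\Theta=O\Big(\frac1{a^2\sigma_*}\log\frac{4}{a\sigma_*}\Big).
\]
\end{enumerate}
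\end{cor}

The product $L/(\mu\gamma)$ cannot be improved under Assumption~\ref{net}, even when $K$, $h$ and $\tau$ are constant.

\begin{prop}\label{lower}
Let $0<\gamma\le1/11$ and $L\ge13\mu>0$. There are two rules on ten nodes satisfying Assumption~\ref{net} with $\tau=h=1$ and $K=11$, with the following property. For every $\alpha>0$, there are $L$-smooth, $\mu$-strongly convex quadratics and a starting point for which \eqref{alg} either diverges or needs $\Omega(\frac L{\mu\gamma}\log\frac1\epsilon)$ iterations to reduce the objective error by a factor $\epsilon$.
\end{prop}

\begin{proof}
Take two nodes $i,j$ and two further groups $A,B$ of four nodes each. Let $\Lambda_1$ be $\Pi$ plus twice the Laplacian of the two stars joining $i$ to $A$ and $j$ to $B$. Define $\Lambda_2$ with $A$ and $B$ exchanged. Both have spectrum in $[1,11]$ on $\mathbf1^\perp$. The rules always return
\[
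Q=I-\gamma\Lambda_1,\qquad \hat Q=I-\gamma\Lambda_2.
\]
These matrices are symmetric and stochastic. The rules are admissible with $N(z)^2=\gamma|\Pi z|^2$ and $K=11$. Let $d=1$.

If $\alpha<132\gamma/L$, take every local function to be $\mu x^2/2$, and start at $x_0=\mathbf1$. Then $x_k=(1-\alpha\mu)^k\mathbf1$. Since $\alpha\mu<132\gamma\mu/L\le12/13$, the iteration bound follows.

If $\alpha\ge132\gamma/L$, use curvature $L$ at $i,j$ and $L/13$ elsewhere. Let $H$ be the diagonal matrix of curvatures. The plane with orthonormal basis $(\mathbf1_i-\mathbf1_j)/\sqrt2$, $(\mathbf1_A-\mathbf1_B)/\sqrt8$ is invariant under all three matrices. On this plane,
\[
\Lambda_1=\begin{pmatrix}9&-4\\-4&3\end{pmatrix},\qquad
\Lambda_2=\begin{pmatrix}9&4\\4&3\end{pmatrix},\qquad
H=\begin{pmatrix}L&0\\0&L/13\end{pmatrix}.
\]
Let $C$ be the resulting $4\times4$ iteration matrix for $(x,y)$. The equation $(I-C)(x,y)=(u,v)$ has the unique solution
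\[
y=(\gamma\Lambda_2)^{-1}(v-Hu),\qquad x=(\gamma\Lambda_1)^{-1}(u-\alpha Qy).
\]
Each $\Lambda_s^{-1}$ has trace $12/11$, and the diagonal of $\Lambda_1^{-1}\Lambda_2^{-1}$ is $(-7,65)/121$. Therefore
\[
\operatorname{tr}(I-C)^{-1}=\frac{24}{11\gamma}-\frac{2\alpha L}{121\gamma^2}-\frac\alpha\gamma\operatorname{tr}(\Lambda_2^{-1}H)<0 .
\]
Every $\zeta\ne1$ with $|\zeta|\le1$ satisfies $\operatorname{Re}(1-\zeta)^{-1}\ge1/2$. Hence $C$ has an eigenvalue outside the closed unit disc.

Any pair $x_0,y_0$ in the plane can be realized with $y_0=g_0$ by choosing the linear terms of the quadratics. Some such pair gives an unbounded trajectory. Its $x$-component is unbounded, since otherwise the stable recursion for $y$ would be bounded too.
\end{proof}

\section{Examples and Comparisons}\label{sec:ex}

\subsection{Comparison with Window Bounds}\label{sec:window}

\paragraph{Joint connectivity can fail.}
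Let $\G$ consist of two copies of a ring, with corresponding nodes joined by rungs. Give corresponding nodes the same function and initial value. Use softmax pruning with $\beta=\infty$ and $\bar\kappa_i=1/3$, nominating the rung in case of a tie. By symmetry, every rung has dissimilarity zero and is removed in every cycle. The union of all pruned graphs is disconnected, so no window hypothesis holds. Corollary~\ref{cor}(i) nevertheless applies.

\paragraph{Window bounds remain quadratic.}
Let $P$ be a product of $\ell$ matrices $Q_0,\dots,Q_{\ell-1}$ returned by softmax pruning, and let $1-g$ be the operator norm of $P\Pi$. Take a unit eigenvector $v\perp\mathbf1$ of $W$ for $\lambda_2(W)$. Set $z^0=v$, $z^{j+1}=Q_jz^j$ and $s=1-\langle Pv,v\rangle\ge g$. We have
\[
\delta\sum_j\D_{Q_j}(z^j)\le1-|Pv|^2\le2s.
\]
By \eqref{dom} and Cauchy--Schwarz,
\[
s=\sum_j\langle(I-Q_j)z^j,v\rangle\le\sqrt{\frac{2s}\delta}\sqrt{\frac{\ell\sigma}r}.
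\]
Thus $g\le2\ell\sigma/(r\delta)$. On bounded-degree graphs, the factor $(\ell/g)^2$ in \cite{SBB,Alg} is therefore $\Omega(\sigma^{-2})$ for every run and every window. For fixed $\tau$, Corollary~\ref{cor}(i) gives $O(\sigma^{-1})$.

\subsection{Communication Volume}\label{sec:vol}

Selecting a matching does not require sending full vectors over all edges. At each iteration, let the nodes generate a fresh common Gaussian matrix with $O(\log n)$ rows and $d$ columns from shared randomness. They exchange the images of their vectors and compute the greedy matching for those images.

By the Johnson--Lindenstrauss lemma \cite{DG}, with probability at least $1/2$ the normalized map preserves all squared edge lengths within factors $1/2$ and $3/2$. On this event the selected matching has true weight at least $\Phi/6$. The rule is thus $\frac1{12}$-accurate. Including selection, it transmits
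\[
O(nd+|\Ed|\log n)
\]
scalars per iteration. Computing the matching may take several rounds of short messages.

For example, let $\G$ be two cliques of $m=n/2$ nodes joined by one edge. Give the bridge weight $1/2$ and each clique edge weight $1/(2m)$, and call this matrix $P$. For a vector $z$, let $A$ be the sum of squared deviations from the two clique means, and let $B$ be the squared difference across the bridge. Then
\[
\D_P(z)=\frac{A+B}2,\qquad|\Pi z|^2\le A+\frac{3m}2(A+B).
\]
So $\sigma_*\ge1/(2+3m)$. As $\epsilon\to0$, Corollary~\ref{cor}(ii) gives a total volume of
\[
O\Big(\frac L\mu\,n^2(d+n\log n)\log n\,\log\frac1\epsilon\Big).
\]

Compare this with unpruned gradient tracking, $Q_k=\hat Q_k=W$. Testing with the vector equal to $\pm1$ on the two cliques gives $\sigma\le8/n^2$. Take quadratics with common Hessian $\mu I$. The mode of $W$ with eigenvalue $q=1-\sigma$ has characteristic polynomial
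\[
(\zeta-q)^2+\alpha\mu q(\zeta-1).
\]
For every $\alpha>0$, this is negative at $q$ and positive at $1$, so it has a root in $(q,1)$. Suitable linear terms and initial values excite that root. The unpruned method therefore needs $\Omega(n^2\log\frac1\epsilon)$ iterations and $\Omega(n^4d\log\frac1\epsilon)$ scalars in the worst case. For fixed $L/\mu$ and $d\ge n\log n$, pruning saves a factor $\Omega(n^2/\log n)$.

\section{Conclusion}\label{sec:conc}

\texttt{AC-GT} converges linearly on every connected reference graph, whether or not its pruned graphs are jointly connected. Its complexity is linear in the inverse spectral gap of the reference graph, and greedy matchings attain the best symmetric gap up to a logarithm.

Proposition~\ref{lower} concerns the class of admissible rules. It does not rule out better bounds for a particular protocol or for accelerated algorithms. We have not optimized the numerical constants or the powers of $\tau$ and $r$, and we do not know whether the logarithm for matchings is necessary.

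\end{document}
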